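# Modified Cholesky Algorithms: A Catalog of Their Behavior at Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified Cholesky algorithm turns an indefinite Hessian into a descent direction. We ask whether the resulting Newton iteration, with backtracking and without negative curvature steps, leaves a saddle point from almost every nearby starting point. We settle this for the ten algorithms in the catalog of Fang and O'Leary. We work in exact arithmetic, at saddles whose Hessian eigenvalues are safely larger in magnitude than the modification tolerance.

Only two of the ten always have this property: the $LBL^T$ algorithms of Moré and Sorensen and of Cheng and Higham, with rook or complete pivoting. Each of the six $LDL^T$ algorithms, with sufficiently small tolerances, converges to a saddle of some cubic polynomial from an open set. The two $LTL^T$ algorithms can converge to a saddle quadratically, from a fraction of the nearby points that tends to one as the dimension grows and the tolerance shrinks accordingly.

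We also give a randomized variant of the $LTL^T$ algorithms. It keeps the $O(n^2)$ modification cost and, for each objective function, has the property with probability one.

## 1 Introduction

Let $f$ be an infinitely differentiable function of $n\ge2$ variables, with gradient $g(x)$ and Hessian $A=A(x)$. A modified Cholesky algorithm factors a positive definite matrix $\hat A=A+E$ and supplies the search direction $\Delta x=-\hat A^{-1}g$. Fang and O'Leary [6] compare ten such algorithms against four objectives. The correction should vanish when $A$ is safely positive definite, it should be small, it should leave $\hat A$ well conditioned, and it should cost $O(n^2)$ operations.

Each of these objectives concerns a single matrix. We study a fifth, which concerns the iteration

$$x^{(k+1)}=\Phi(x^{(k)}),\qquad \Phi(x)=x+t\,\Delta x. \tag{1}$$

Here $t$ is the first of $t_0,t_0/2,t_0/4,\dots$ for which

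$$f(x+t\Delta x)\le f(x)+c_0\,t\,g^T\Delta x,\qquad\text{where } t_0=\frac1{1+\theta\|g\|^2}. \tag{2}$$

The constants $0<c_0<1/2$ and $\theta\ge0$ are fixed. The usual method has $\theta=0$, and all our local results include that case.

A *saddle* is a point $x_*$ where $g=0$ and where $A_*=A(x_*)$ is nonsingular with $\nu\ge1$ negative eigenvalues. It is *regular* if every eigenvalue of $A_*$ exceeds $8n^3\delta$ in magnitude, where $\delta$ is the modification tolerance at $A_*$. Let $W_r$ be the set of starting points whose iterates stay within distance $r$ of $x_*$ and converge to $x_*$.

**Objective 5.** At every regular saddle of every $f$, the set $W_r$ has measure zero for small $r$.

We call $x_*$ a *trap* if $W_r$ has nonempty interior for every $r>0$. Table 1 lists our results, with the new variants in boldface. The column for Objective 4 gives the worst-case modification cost, which for the existing algorithms is taken from [6].

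Table 1: Satisfaction of Objectives 4 and 5. The traps assume sufficiently small tolerances.

| Factorization | Algorithm | Obj. 4 | Obj. 5 | Theorem |
|---|---|---|---|---|
| $LDL^T$ | GMW81 [8] | $O(n^2)$ | trap with $n=6$ | 1 |
| | GMW-I [6] | $O(n^2)$ | trap with $n=5$ | 1 |
| | GMW-II [6] | $O(n^2)$ | trap with $n=10$ | 1 |
| | SE90 [17], SE99 [18] | $O(n^2)$ | trap with $n=5$ | 1 |
| | SE-I [6] | $O(n^2)$ | trap with $n=4$ | 1 |
| $LBL^T$ | MS79 [11], CH98 [4] | $O(n^3)$ | satisfied | 2 |
| $LTL^T$ | $LTL^T$-MS79, $LTL^T$-CH98 [6] | $O(n^2)$ | traps for all $n\ge3$ | 3, 4 |
| | **Both, with random first column** | $O(n^2)$ | almost surely, for each $f$ | 5 |

Lee et al. [10] proved that many first-order methods almost always avoid strict saddles, although projected gradient descent need not [14]. For Newton's method, Paternain, Mokhtari and Ribeiro [16] and Truong et al. [19] obtain escape and avoidance results by modifying the spectral decomposition of the Hessian. Muşat and Boumal treat a line search designed so that the step length eventually stops changing [12], and sequences of iteration maps fixed in advance [13]. These results do not cover (1). Pivoting can make $\hat A$ discontinuous at the saddle itself, and the pivots can keep changing with the iterate.

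Methods that add directions of negative curvature [7, 11] have second-order guarantees of a different kind. Our traps concern the modified Newton direction used alone.

We follow the definitions in [6] and assume exact arithmetic. The machine epsilon $\epsilon_M$ is then just a parameter that sets the tolerances. We raise $\delta$ to $\epsilon_M$ if it is smaller, so that it never vanishes, and we break ties by a fixed ordering of the indices. The largest magnitude on the diagonal of $A$ is denoted by $\eta$. In all ten algorithms $E$ is positive semidefinite.

Section 2 gives two facts about the iteration. Sections 3, 4 and 5 treat the $LDL^T$, $LBL^T$ and $LTL^T$ algorithms. Section 6 presents the new variant, and Section 7 contains concluding remarks.

## 2 The Modified Newton Iteration

We first show that backtracking is inactive near a saddle.

**Lemma 1** *Suppose that $\hat A^{-1}$ is bounded on a set of points. At all points of that set close enough to $x_*$, the step $t=t_0$ is accepted.*

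**Proof** We have $-g^T\Delta x=\Delta x^T\hat A\Delta x\ge c\|\Delta x\|^2$ for some $c>0$, and $\Delta x\to0$ as $x\to x_*$. Since $E$ is positive semidefinite and $t_0\le1$,

$$f(x+t_0\Delta x)-f(x)\le t_0g^T\Delta x+\tfrac12t_0^2\Delta x^T\hat A\Delta x+O(t_0\|\Delta x\|^3)\le\big(\tfrac12-O(\|\Delta x\|)\big)t_0g^T\Delta x.$$

This gives (2), because $c_0<1/2$. ■

With $\theta=0$, no local property can imply global avoidance. If $f$ equals $\frac12\|x\|^2$ outside a ball and has a saddle with value zero at the origin, then distant points reach the saddle in one step. The parameter $\theta$ removes such coincidences. Both this example and the Fubini argument below are adapted from [12].

**Lemma 2** *Fix $f$ and any algorithm in this paper. For almost every $\theta>0$, the following holds. If each regular saddle has a set $W_r$ of measure zero, then the starting points in $R^n$ that converge to a regular saddle form a set of measure zero.*

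**Proof** The map $A\mapsto\hat A^{-1}$ is computed by a bounded number of arithmetic operations, square roots and comparisons, so it is semialgebraic. Its domain therefore splits into finitely many pieces, on each of which it is the restriction of a $C^1$ map defined on an open set [5, Chapter 7]. Hence, at each point with $g\ne0$, the map $\Phi$ agrees with one of countably many maps

$$\Psi(x)=x+2^{-j}t_0(x)\,d(x),$$

where $d$ is $C^1$ on an open subset of $\{g\neq0\}$ and does not depend on $\theta$.

For fixed $x$, the determinant of $\Psi'(x)$ is rational in $\theta$ and tends to $1$ as $\theta\to\infty$. It thus has finitely many zeros. By Fubini's theorem, for almost every $\theta$ every $\Psi$ has a nonsingular derivative almost everywhere. The inverse function theorem then shows that preimages of null sets under $\Psi$ are null. The same holds for $\Phi$, which is the identity where $g=0$.

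Saddles are isolated, so there are countably many. The points converging to one of them lie in $\bigcup_k\Phi^{-k}(W_r)$, which is a null set. ■

## 3 Modified $LDL^T$ Algorithms

With a fixed pivot order, the iteration expands the component of $x$ along an unstable direction. We arrange for $m$ pivots to tie at the saddle. The cubic terms of $f$ then break the tie in a way that pushes this component back. The principle that $m$ choices can stabilize an expansion factor smaller than $m$ comes from control with limited information [20].

### 3.1 The Corrections

At step $k$ these algorithms add $\delta_k\ge0$ to a pivot $a_k$ with off-diagonal column $c_k$. GMW81 pivots on the diagonal element of largest magnitude and sets

$$a_k+\delta_k=\max\{\delta,\ |a_k|,\ \|c_k\|_\infty^2/\beta^2\},\qquad \beta^2\ge\eta. \tag{3}$$

The other five begin with a Phase 1 of unmodified steps, pivoting on the largest diagonal element. SE90 continues while the pivot and the diagonal of the next Schur complement are at least $\delta$. The remaining four continue while $a_k\ge\delta$, the current diagonal is at least $-\mu a_k$, and the next diagonal is at least $-\mu\eta$. Here $\mu=0.1$ for SE99 and SE-I, and $\mu=0.75$ for GMW-I and GMW-II.

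We need Phase 2 only in the following cases, with tolerances small enough to be inactive.

- On a $2\times2$ matrix with off-diagonal element $c$, GMW-I pivots on the larger diagonal element and uses (3) with $\beta^2=|c|/\sqrt3$ in place of the bound $\beta^2\ge\eta$.
- GMW-II does the same with $\beta^2=|c|/\sqrt2$, and with $|a_k|$ replaced by $a_k+\delta_{k-1}$.
- On an indefinite $2\times2$ matrix, SE-I adds $-2\lambda_{\min}I$.
- On a $3\times3$ matrix, SE90 and SE99 pivot on the row with the largest lower Gerschgorin endpoint, computed at the start of Phase 2 as in [17, 18]. They add $\max\{0,\|c_k\|_1-a_k\}$ to that pivot. They add the same amount to the last two diagonal elements if this makes the matrix safely positive definite.

Define

$$S_2=\begin{bmatrix}-3&4\\4&-4\end{bmatrix},\qquad S_3=\begin{bmatrix}9&9&3\\9&9&3\\3&3&-1\end{bmatrix}.$$

The eigenvalues of $S_2$ are $(-7\pm\sqrt{65})/2$. Those of $S_3$ are $0$ and $(17\pm\sqrt{433})/2$. Table 2 assigns to each algorithm a *core* $S$ of order $p\in\{2,3\}$. Every core is nonsingular with one negative eigenvalue.

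Table 2: Cores and corrections. A matrix near $S_2$ is written $S'=\begin{bmatrix}-a&c\\c&-b\end{bmatrix}$. For $S'$ near a core of order 3, $\sigma=\min_{i=1,2}\big(\sum_{j\ne i}|s'_{ij}|-s'_{ii}\big)$. The ratio $\omega_1/\omega_2$ is defined in Lemma 3.

| Algorithm | $S$ | $F(S')$ | $\omega_1/\omega_2$ (rounded) | $m$ |
|---|---|---|---|---|
| GMW81 | $S_2$ | $\mathrm{diag}(2a+2c^2/b,\ 2b)$ | 4.38 | 5 |
| GMW-I | $S_2$ | $\mathrm{diag}(a+\sqrt3c,\ 2b+2c/\sqrt3)$ | 3.15 | 4 |
| GMW-II | $S_2$ | $(a+\sqrt2c)I$ | 8.16 | 9 |
| SE-I | $S_2$ | $-2\lambda_{\min}(S')I$ | 2.07 | 3 |
| SE99 | $S_3+\frac1{20}I$ | $\sigma I$ | 2.74 | 3 |
| SE90 | $S_3+\frac32I$ | $\sigma I$ | 2.74 | 3 |

Suppose that $\eta\ge1/2$ and that unmodified steps have produced the Schur complement $\epsilon S'$, with $\epsilon>0$ small and $S'$ near $S$. Phase 1 ends at this point. For $S_2$ the diagonal is negative. For SE99 we have $-0.95<-0.1\times9.05$, and for SE90 we have $0.5-9/10.5<0$.

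For sufficiently small $\epsilon_M$, the rules above now give the correction $\epsilon F(S')$. In each case $F$ is Lipschitz near $S$, and both $F(S)$ and $S+F(S)$ are positive definite. In the last two rows, $S+F(S)=S_3+3I$.

We next examine how the correction responds to a shear of the variables. For small $s$, let

$$G_s=I+se_1e_p^T,\qquad S(s)=G_s^{-T}SG_s^{-1},\qquad F_s=G_s^TF(S(s))G_s,\qquad J_s=(S+F_s)^{-1}F_s.$$

**Lemma 3** *In each row of Table 2, the eigenvalues of $J_0$ satisfy $\omega_1>1>\omega_2>\omega_3>0$ and $\omega_1/\omega_2<m$, where $\omega_3$ is absent if $p=2$. Let $v_i$ be the corresponding eigenvectors. Then $J_s=J_0+O(s)$, and the coefficient of $v_1$ in $J_sv_2$ is $\kappa s+o(s)$ with $\kappa\ne0$.*

**Proof** Put $M=S+F_0$. The eigenvalues of $I-J_0=M^{-1}S$ have the same signs as those of $S$, so $\omega_1>1>\omega_2$.

If $F_0=\varphi I$, then $\omega_i=\varphi/(\varphi+\lambda_i(S))$, which gives the last four ratios in the table and $\omega_2>\omega_3$. For GMW81, the matrix $J_0^{-1}=I+F_0^{-1}S$ has trace $9/7$ and determinant $1/4$. For GMW-I these are approximately $1.3808$ and $0.3489$. This gives the first two ratios.

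Normalize so that $v_i^TMv_i=1$. Distinct eigenvectors are orthogonal with respect to $M$, $S$ and $F_0$. Since

$$J_s-J_0=(S+F_s)^{-1}(F_s-F_0)M^{-1}S,$$

we have $J_s=J_0+O(s)$, and the coefficient in question is $(1-\omega_2)v_1^TF_sv_2+O(s^2)$. It remains to show that $v_1^TF_sv_2$ has a nonzero derivative at $s=0$.

Let $p=3$. The $v_i$ are orthogonal eigenvectors of $S_3$, and $v_2$ is a multiple of $(1,-1,0)^T$. Also $(v_1)_3\ne0$, because $(1,1,0)^T$ is not an eigenvector. Hence $v_1^TF_sv_2=s\,\sigma(S(s))\,(v_1)_3(v_2)_1$, whose derivative at $0$ is nonzero.

Let $p=2$. For $S(s)$ we have $a=3$, $c=4+3s$ and $b=4+8s+3s^2$. Write $F(S(s))=\mathrm{diag}(f_1,f_2)$. The derivative of $F_s$ at $0$ is

$$\begin{bmatrix}f_1'&f_1\\f_1&f_2'\end{bmatrix}.$$

On symmetric $2\times2$ matrices, the kernel of $Y\mapsto v_1^TYv_2$ is spanned by $S$ and $F_0$. The displayed matrix lies in that span only if

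$$f_1'/f_1+3/4=(f_2'+f_1)/f_2.$$

This fails whenever $f_1\equiv f_2$. For GMW81 the two sides are $13/28$ and $15/4$. For GMW-I they are approximately $1.27$ and $2.33$. ■

### 3.2 The Trap

**Theorem 1** *For each of the six algorithms, there is a cubic polynomial in $n=m+p-1$ variables with a saddle at the origin and with the following property. For all sufficiently small $\epsilon_M$, the saddle is regular and is a trap. The iterates converge to it linearly from all nearby points of a cone with nonempty interior.*

**Proof** We choose small parameters in this order: first $h$, then $\epsilon$, then a neighborhood of the origin, and finally $\epsilon_M$.

*The polynomial.* Divide $[-1,1]$ into $m$ equal intervals with midpoints $\xi_1,\dots,\xi_m$, and put $s_j=-h\omega_1\xi_j/\kappa$. The variables are $x=(x_1,\dots,x_m,w_2,\dots,w_p)$. Define

$$y_j=x_j-s_jw_p,\qquad w_1=\frac1m\sum_jy_j,\qquad d_j=y_j-w_1.$$

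Let $w=(w_1,\dots,w_p)^T$ and $w^{[j]}=w+d_je_1$. Then $G_{s_j}w^{[j]}=(x_j,w_2,\dots,w_p)^T$.

Write $w=uv_1+zv_2+\zeta v_3$, omitting $\zeta$ if $p=2$, and define the linear functions $\pi_j(w)=h\xi_j^2z-2\xi_ju$. Let $C_j$ be a homogeneous cubic in $(x_j,w_2,\dots,w_p)$ with $\partial^2C_j/\partial x_j^2=\pi_j(w^{[j]})$. Set

$$f=\tfrac12\|d\|^2+\tfrac\epsilon2\,w^TSw+\sum_{j=1}^mC_j.$$

The matrix $A_*$ is congruent to $I_{m-1}\oplus\epsilon S$, so the origin is a saddle with $\nu=1$. It is regular once $\epsilon_M$ is small.

*The pivots.* Let $\mathbf1$ denote a vector of ones. When $h=\epsilon=0$ and $x=0$, the Hessian is $(I_m-\mathbf1\mathbf1^T/m)\oplus0$. If all but $q\ge2$ of the $x_j$ have been eliminated, the Schur complement is $(I_q-\mathbf1\mathbf1^T/q)\oplus0$. The next pivot is then at least $1/2$, and in (3) we have $\|c_k\|_\infty^2/\beta^2\le3/8$.

By continuity, for small $h$, $\epsilon$ and $x$ the first $m-1$ pivots are taken among the $x_j$, and they are not modified. For SE90 this also uses two facts: positive pivots can only decrease the diagonal, and the remaining Schur complement, given in (4) below, has a positive diagonal.

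The leading $m\times m$ block of $A(x)$ is exactly $I+\mathrm{diag}(\pi_j(w^{[j]}))$ plus a multiple of $\mathbf1\mathbf1^T$. Eliminating one of the $x_j$ changes only that multiple. The variable $x_j$ that survives therefore minimizes $\pi_j(w^{[j]})$.

At $\epsilon=0$ and $x=0$, eliminating the other $x_i$ amounts to setting $d=0$. To first order in $\epsilon$, the remaining Schur complement is thus the form $\epsilon w^TSw$ restricted to $d=0$. In the variables $(x_j,w_2,\dots,w_p)$ it equals

$$\epsilon S(s_j)+O(\epsilon^2+\|x\|). \tag{4}$$

Table 2 now determines the correction.

*The step.* For fixed $h$ and $\epsilon$ we have $\hat A=A_*+E_j+O(\|x\|)$. Here $E_j$ is the matrix of the form $\epsilon\,w^{[j]T}(F_{s_j}+O(\epsilon))w^{[j]}$, and $A_*+E_j$ is positive definite. By Lemma 1,

$$\Phi(x)=x'+O(\|x\|^2),\qquad\text{where }(A_*+E_j)x'=E_jx.$$

Write this system in the coordinates $(d,w)$, with $d$ in the subspace $\sum_jd_j=0$, and divide the equations for $w$ by $\epsilon$. As $\epsilon\to0$ it tends to a nonsingular block triangular system with solution $d'=0$, $w'=J_{s_j}w^{[j]}$. Given $h$, we can therefore choose $\epsilon$ and the neighborhood so that $\Phi(x)$ is within $h^3\|x\|$ of this solution.

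*The cone.* Let

$$K=\{x:\ z>0,\ \ |u|\le hz,\ \ |\zeta|\le h^{1/2}z,\ \ \|d\|\le h^2z\}.$$

On $K$ the norm $\|x\|$ is comparable to $z$, uniformly in $h$. Put $\xi=u/(hz)\in[-1,1]$. Then

$$\pi_j(w^{[j]})=hz\big[(\xi-\xi_j)^2-\xi^2+O(h)\big],$$

so the surviving index satisfies $|\xi-\xi_j|\le1/m+O(h)$. By Lemma 3, the next iterate has coordinates

$$z^+=\omega_2z+O(h)z,\qquad \zeta^+=\omega_3\zeta+O(h)z,\qquad d^+=O(h^3)z,$$

$$u^+=\omega_1u+\kappa s_jz+o(h)z=\omega_1hz(\xi-\xi_j)+o(h)z.$$

Consequently, for small $h$,

$$\frac{|u^+|}{hz^+}\le\frac{\omega_1}{m\omega_2}+o(1)<1,\qquad \frac{|\zeta^+|}{h^{1/2}z^+}\le\frac{\omega_3}{\omega_2}+o(1)<1,\qquad \frac{\|d^+\|}{h^2z^+}<1.$$

The next iterate is therefore in $K$, and $z$ is multiplied by $\omega_2+O(h)<1$ at every step. ■

## 4 Modified $LBL^T$ Algorithms

MS79 and CH98 factor $PAP^T=LBL^T$, where $B$ has diagonal blocks of order 1 or 2. They form $\hat B$ by replacing each eigenvalue $\lambda$ of $B$ by $\max\{\delta,|\lambda|\}$ and $\max\{\delta,\lambda\}$, respectively. As in [6], we assume Bunch–Parlett pivoting [3] or one of the rook strategies of [2], so that $|l_{ij}|\le2.781$. Thus

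$$A=XBX^T,\qquad \hat A=X\hat BX^T,\qquad \|X\|_2^2\le8n^3, \tag{5}$$

with $X=P^TL$, and $\|X^{-1}\|_2$ is bounded in terms of $n$.

Ostrowski's theorem [9, Theorem 4.5.9] gives $|\lambda_k(A)|\le\|X\|_2^2\,|\lambda_k(B)|$. At and near a regular saddle, every eigenvalue of $B$ therefore exceeds $\delta$ in magnitude. Only the negative ones are changed, so

$$\operatorname{rank}E=\nu. \tag{6}$$

The corrections in Theorem 1 have rank 2 or 3, although $\nu=1$. The next lemma shows that this excess is what allows a finite set of pivot orders to form a trap.

**Lemma 4** *Let $x_*$ be a saddle. Let $M_1,\dots,M_N$ be Lipschitz maps from a neighborhood of $A_*$ to the positive definite matrices, such that $\hat A\in\{M_1(A),\dots,M_N(A)\}$ for every $A$ in that neighborhood. Suppose that each $E_i=M_i(A_*)-A_*$ is positive semidefinite. If $N=1$, or if every $E_i$ has rank $\nu$, then $W_r$ has Hausdorff dimension at most $n-\nu$ for small $r$.*

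**Proof** Take $x_*=0$ and put $Q(x)=x^TA_*x$. By Lemma 1, each step near $0$ has the form

$$\Phi(x)=J_ix+R_i(x),\qquad J_i=I-M_i(A_*)^{-1}A_*.$$

With $H_i(x)=t_0(x)M_i(A(x))^{-1}$, the remainder is

$$R_i(x)=\big(H_i(0)-H_i(x)\big)g(x)+H_i(0)\big(A_*x-g(x)\big).$$

It vanishes at $0$ and has Lipschitz constant $O(r)$ on the ball of radius $r$.

For a given $i$, use a congruence to make $M_i(A_*)=I$ and $A_*=\mathrm{diag}(a_1,\dots,a_n)$. Then $0\ne a_j\le1$, and

$$Q(x)-Q(J_ix)=\sum_ja_j^2(2-a_j)x_j^2.$$

If $E_i$ has rank $\nu$, every positive $a_j$ equals $1$, so $Q$ is negative definite on the range of $J_i$. Returning to the original variables, there is $c>0$ such that, for all $i$,

$$Q(J_ix)\le Q(x)-c\|x\|^2, \tag{7}$$

and, under the rank hypothesis,

$$Q(J_ix)\le-c\|J_ix\|^2. \tag{8}$$

We use (7) as in the standard cone argument for stable manifolds. Take two points of $W_r$ whose first $k$ steps use the same maps $M_i$, and let $D^{(j)}$ be the difference of their $j$th iterates. For small $r$, (7) gives $Q(D^{(j+1)})\le Q(D^{(j)})$ for $j<k$. Hence $Q(D^{(0)})\ge-\|A_*\|_2\|D^{(k)}\|^2$. Splitting $D^{(0)}=D_++D_-$ along the positive and negative eigenspaces of $A_*$, we obtain

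$$\|D_-\|\le C\big(\|D_+\|+\|D^{(k)}\|\big), \tag{9}$$

where $C$ depends only on $A_*$. If $N=1$, we let $k\to\infty$. Then $W_r$ is a Lipschitz graph over a subset of the positive eigenspace, which has dimension $n-\nu$.

Now assume the rank hypothesis. Let $x\in W_r$, and write $x^+=\Phi(x)$ and $R=R_i(x)$. The values of $f$ decrease to $f(0)$ along the iterates, so $f(x^+)\ge f(0)$ and $Q(x^+)\ge-O(\|x^+\|^3)$. Substituting $J_ix=x^+-R$ in (8) gives

$$Q(x^+)+c\|x^+\|^2\le O\big(\|x^+\|\,\|R\|+\|R\|^2\big).$$

For small $r$ these inequalities imply $\|x^+\|=O(\|R\|)$. Thus $\|x^+\|\le C_1\|x\|^2$ for some $C_1\ge1$. If $r\le1/(2C_1)$, every sequence starting in $W_r$ satisfies

$$\|x^{(k)}\|\le\varepsilon_k:=2^{-2^k}.$$

Cover the projection of $W_r$ on the positive eigenspace by $O(\varepsilon_k^{-(n-\nu)})$ cubes of side $\varepsilon_k$. There are at most $N^k$ choices for the first $k$ maps. By (9), $W_r$ is covered by $O(N^k\varepsilon_k^{-(n-\nu)})$ sets of diameter $O(\varepsilon_k)$. Since $N^k\varepsilon_k^{\,s}\to0$ for every $s>0$, the dimension is at most $n-\nu$. ■

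**Theorem 2** *For MS79 and CH98 with Bunch–Parlett or rook pivoting, the set $W_r$ at a regular saddle has Hausdorff dimension at most $n-\nu$ for small $r$. Hence Objective 5 holds. Moreover, for each $f$ and almost every $\theta>0$, almost no starting point in $R^n$ converges to a regular saddle.*

**Proof** A *pattern* consists of the permutation and the sequence of block sizes. Call a pattern *active* if it is used for some sequence of matrices tending to $A_*$, possibly a constant sequence. There are finitely many patterns, so only active ones occur near $A_*$.

Fix an active pattern and such a sequence. The factors $L$ are bounded and unit triangular, so a subsequence yields $PA_*P^T=L_*B_*L_*^T$ with the same pattern and the same bounds. Since $A_*$ is nonsingular, every block of $B_*$ is nonsingular. Elimination with this pattern therefore defines $L$ and $B$ as smooth functions on a full neighborhood of $A_*$.

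The matrix $\hat B$ is a Lipschitz function of $(B,\delta)$, and $\delta$ is a Lipschitz function of $A$. Each active pattern thus defines a Lipschitz map $M_i$, and $E_i$ has rank $\nu$ by the argument for (6). Lemmas 4 and 2 complete the proof. ■

## 5 Modified $LTL^T$ Algorithms

These algorithms first compute $PAP^T=LTL^T$ with $T$ tridiagonal [1, 15]. Step $k$ moves the largest element in magnitude below the diagonal of column $k$ into row $k+1$. It then annihilates the elements beneath that one by a congruence. The first variable never moves, and $Le_1=e_1$.

Next they factor $\tilde PT\tilde P^T=\tilde LB\tilde L^T$ with Bunch–Parlett pivoting, and modify $B$ as in Section 4. This strategy takes the diagonal element of largest magnitude as pivot if that magnitude is at least $\alpha=(\sqrt5-1)/2$ times the largest in the matrix. Otherwise it takes the $2\times2$ block containing the largest off-diagonal element.

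We have $\|L\|_2^2\le n(n+1)/2$, and $\|\tilde L\|_2^2\le15(n-1)$ by [6, Lemma 4]. So (5) and (6) hold with $X=P^TL\tilde P^T\tilde L$, and the rank hypothesis of Lemma 4 is satisfied.

What can fail is the existence of finitely many Lipschitz maps. Let $c$ be the part of the first column of $A$ below the diagonal. The second column of $L$ depends only on the direction of $c$. If $c$ vanishes at $x_*$, this direction can follow the gradient.

**Lemma 5** *Let $x$ be close to a regular saddle, and suppose that $g\in\mathrm{span}\{e_1,Ae_1\}$. Suppose also that every pivot block of $T$ with a negative eigenvalue contains neither index 1 nor index 2, and is taken before index 2. Then $\hat A^{-1}g=A^{-1}g$.*

**Proof** We have $L^{-1}Pe_1=e_1$ and $L^{-1}PAe_1=Te_1$. Hence $L^{-1}Pg$ is supported on indices 1 and 2.

Apply the elimination steps for $T$ to this vector. Until index 2 is eliminated, index 1 is coupled only to index 2, so a pivot on index 1 changes only entry 2. A block containing neither index has zero entries in the vector and changes nothing.

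Thus $X^{-1}g$ vanishes on every block with a negative eigenvalue. The other blocks are not modified, so $\hat B^{-1}X^{-1}g=B^{-1}X^{-1}g$. ■

In this situation the factorization finds every negative eigenvalue, but the step is still that of the unmodified Newton method.

### 5.1 A Trap for Most Nearby Points

**Theorem 3** *Let $n\ge3$, and let*

$$f(x)=\tfrac12x_1^2+\tfrac12(1+x_1)\big(x_2^2+\dots+x_{n-1}^2-3x_n^2\big).$$

*Assume $8n^3\delta<1$ at the origin, so that the origin is a regular saddle. For small $r$, both $LTL^T$-MS79 and $LTL^T$-CH98 converge to it at least quadratically from almost every point with $\|x\|<r$ and*

$$3|x_n|<\max_{2\le i<n}|x_i|. \tag{10}$$

*These points fill a fraction $p_n$ of the ball, where $p_3=\frac2\pi\arctan\frac13>0.2$ and $p_n\to1$.*

With the double precision tolerances of [6], the assumption holds for both algorithms when $n\le1000$.

**Proof** Put $y=(x_2,\dots,x_n)^T$, $D=\mathrm{diag}(1,\dots,1,-3)$, $c=Dy$ and $\gamma=1+x_1$. Then

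$$g=\begin{bmatrix}x_1+\frac12y^TDy\\ \gamma c\end{bmatrix},\qquad A=\begin{bmatrix}1&c^T\\c&\gamma D\end{bmatrix},$$

so $g\in\mathrm{span}\{e_1,Ae_1\}$.

Outside a null set, the elements of $c$ are nonzero and have distinct magnitudes. Number them so that $|c_2|>\dots>|c_n|$, and let $D_2,\dots,D_n$ be the corresponding diagonal elements of $D$. By (10), the value $-3$ occurs at some position $j\ge3$.

We claim that before step $k-1$ of the reduction, the column to be reduced is a nonzero multiple of $\bar c=(c_k,\dots,c_n)^T$, and the trailing block is $\gamma\,\mathrm{diag}(D_k,\dots,D_n)$ plus a multiple of $\bar c\bar c^T$. This holds for $k=2$. The step pivots on index $k$ with multipliers $c_i/c_k$, and it reduces $\bar c\bar c^T$ to the single element $c_k^2$. For $i,i'>k$ it creates the column elements $-\gamma D_kc_i/c_k$ and the trailing term $\gamma D_kc_ic_{i'}/c_k^2$. This proves the claim by induction.

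With $l_k=c_k/c_{k-1}\in(-1,1)$, we obtain $T_{11}=1$, $T_{21}=c_2$, $T_{22}=\gamma$, and

$$T_{kk}=\gamma(D_k+l_k^2D_{k-1}),\qquad T_{k,k-1}=-\gamma l_kD_{k-1}\qquad(k\ge3).$$

In particular $T_{jj}=\gamma(l_j^2-3)<-2\gamma$. For small $x$, all other diagonal elements are smaller than $2\gamma$ in magnitude, and all elements are smaller than $3\gamma$. Since $2/3>\alpha$, the first pivot is $T_{jj}$. It accounts for the only negative eigenvalue, so Lemma 5 gives $\Delta x=-A^{-1}g$.

The last $n-1$ Newton equations give $\Delta y=-(1+\Delta x_1/\gamma)y$. The next $y$ is therefore a multiple of the present one. If it is nonzero, the same argument applies again. If it is zero, then $A$ is diagonal and $g$ is a multiple of $e_1$, so all later steps are also Newton steps. By Lemma 1 and $t_0=1-O(\|x\|^2)$, we have $\|\Phi(x)\|=O(\|x\|^2)$ throughout.

Condition (10) is homogeneous. Hence $p_n$ is the probability that $3|Z_n|<\max_{2\le i<n}|Z_i|$ for independent standard normal variables $Z_i$. This gives the value of $p_3$. The maximum tends to infinity in probability, so $p_n\to1$. ■

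### 5.2 Traps That Persist under Perturbation

The condition $g\in\mathrm{span}\{e_1,Ae_1\}$ holds for every function of the form

$$f(x)=\phi\big(x_1,\psi(y)\big),\qquad y=(x_2,\dots,x_n)^T, \tag{11}$$

wherever $\phi_{12}\ne0$. Here subscripts on $\phi$ denote partial derivatives. Indeed, the last $n-1$ elements of $g$ and $Ae_1$ are $\phi_2\nabla\psi$ and $\phi_{12}\nabla\psi$.

Call a nonsingular indefinite matrix $S$ *admissible* if the two-stage factorization of this section, applied to $S$ itself, meets no ties and takes every pivot block with a negative eigenvalue strictly before the first index.

Admissibility is an open condition. For order 2, it holds whenever $S$ is indefinite and $-s_{22}>\max\{|s_{11}|,|s_{12}|\}$. For order $n-1$, it holds for indefinite tridiagonal matrices with diagonal $(1,\pm2,\dots,\pm(n-1))$ and small nonzero subdiagonal elements. Every value $1\le\nu\le n-2$ therefore occurs.

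**Theorem 4** *Let $x_*$ be a regular saddle of (11) with $\nabla\psi(y_*)=0$. Suppose that at $x_*$ the matrix $S=\phi_2\nabla^2\psi$ is admissible, that $\phi_{11}>0$, and that*

$$0<\left|\frac{\phi_{12}}{\phi_2}\right|<\left|\frac{\phi_{111}}{2\phi_{11}}\right|. \tag{12}$$

*Then $x_*$ is a trap for $LTL^T$-MS79 and $LTL^T$-CH98, with quadratic convergence from an open set.*

**Proof** Take $x_*=0$, and note that $A_*=\phi_{11}\oplus S$. Suppose that $x$ is small and that $c\ne0$ is nearly parallel to the first coordinate axis of $R^{n-1}$. The first reduction step then has small multipliers, and the later steps follow those for $S$. So $T$ is close to $\phi_{11}\oplus T_S$, where $T_S$ is the tridiagonal factor of $S$.

Consider a Bunch–Parlett step taken before index 2 has been eliminated. If it pivots on index 1, the rest of the matrix changes by $O(\|c\|^2)$. Otherwise it makes the same choice as it would with index 1 deleted, because $T_{21}$ is too small to be the largest element. By admissibility, Lemma 5 applies.

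It remains to find an open set of points whose Newton iterates keep $c$ in this direction. The Newton map with step $t_0$ is smooth, preserves the axis $y=0$, and equals $\frac12A_*^{-1}f'''(0)[x,x]+O(\|x\|^3)$. Put $\gamma_1=\phi_{111}/(2\phi_{11})$ and $\gamma_2=\phi_{12}/\phi_2$, both evaluated at the saddle, and let $\rho=\|y\|/|x_1|$. For small $|x_1|$ and $\rho$, the next iterate satisfies

$$x_1^+=\gamma_1x_1^2\big(1+O(|x_1|+\rho)\big),\qquad y^+=\gamma_2x_1\big(y+O(|x_1|+\rho)\|y\|\big).$$

By (12), both $|x_1|$ and $\rho$ decrease at least geometrically, and they remain nonzero if they start so. The line spanned by $y$ turns through an angle $O(|x_1|+\rho)$ at each step. Its total rotation is therefore of the order of the initial value of $|x_1|+\rho$.

Start with $|x_1|$ and $\rho$ small and positive, and with $y$ nearly parallel to $S^{-1}e_1$. Since $c=\gamma_2Sy+O(\|x\|\,\|y\|)$, the vector $c$ keeps the required direction at every step. ■

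The hypotheses persist under small $C^3$ perturbations of $\phi$ and $\psi$. They also arise in a standard problem. In nonlinear regression with $m$ observations and unknown noise variance $x_1$, twice the Gaussian negative log-likelihood is, up to a constant,

$$f=m\log x_1+\psi(y)/x_1,$$

where $\psi$ is the residual sum of squares. At a critical point $\psi=mx_1$, so $\phi_{11}=m/x_1^2$, and the two ratios in (12) are $1/x_1$ and $2/x_1$. Thus every regular saddle of this function at which $\nabla^2\psi$ is admissible is a trap.

## 6 A New Variant of the $LTL^T$ Algorithms

It is well known that the first column of $L$ in the $LTL^T$ factorization may be prescribed. We use this freedom to remove the traps.

Fix $\ell=(1,\ell_2,\dots,\ell_n)^T$ with $|\ell_i|\le1$, and put $L_0=I+(\ell-e_1)e_1^T$. Form $L_0^{-1}AL_0^{-T}$, which takes $O(n^2)$ operations, and reduce it as before. Absorbing $L_0$ into the triangular factor gives

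$$PAP^T=LTL^T,\qquad Le_1=P\ell,\qquad |l_{ij}|\le1.$$

We then factor and modify $T$ as in Section 5. The same $\ell$ is used at every iteration. The modification cost remains $O(n^2)$, and (5) and (6) still hold. The original algorithms are the case $\ell=e_1$.

**Theorem 5** *Let $x_*$ be a regular saddle such that*

$$(A_*^{-1}\ell)_i\ne0\qquad\text{for } i=2,\dots,n. \tag{13}$$

*For either $LTL^T$ algorithm with first column $\ell$, the set $W_r$ has Hausdorff dimension at most $n-\nu$ for small $r$.*

*Now fix $f$, and draw $\ell_2,\dots,\ell_n$ independently and uniformly from $[-1,1]$. With probability one, (13) holds at all regular saddles of $f$. In that event, for almost every $\theta>0$, almost no starting point in $R^n$ converges to a regular saddle.*

**Proof** Let $Y(A)$ be the square matrix whose columns are $P\ell$ followed by the first $n-1$ columns of $PAP^T$. Since $TL^T$ is upper Hessenberg, $Y(A)=LU$ with $U$ upper triangular. Also,

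$$Y(A)=PA\,\big[A^{-1}\ell,\ P^Te_1,\dots,P^Te_{n-1}\big].$$

So $Y(A_*)$ is nonsingular exactly when the element of $A_*^{-1}\ell$ that $P$ places last is nonzero. The permutation fixes index 1, so (13) ensures this for every $P$ that can occur.

Let a pattern now consist of $P$, $\tilde P$ and the block sizes. For an active pattern, take limits of the bounded factors as in Theorem 2. This gives $Y(A_*)=L_*U_*$ with $U_*$ nonsingular, so all leading principal minors of $Y(A_*)$ are nonzero. The unit lower triangular factor $L$ of $Y(A)$ is therefore smooth near $A_*$, and so is $T=L^{-1}PAP^TL^{-T}$.

The proof of Theorem 2 now applies to the factorization of $T$. We obtain finitely many Lipschitz maps whose corrections have rank $\nu$, and Lemma 4 gives the dimension bound.

Each $(A_*^{-1}\ell)_i$ is an affine function of $\ell_2,\dots,\ell_n$. It is not identically zero, because $A_*^{-1}$ has no zero row. There are countably many saddles, so (13) holds at all of them with probability one. Lemma 2 gives the last statement. ■

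## 7 Concluding Remarks

1. Among the ten algorithms in [6], only MS79 and CH98 satisfy Objective 5 for all choices of $\epsilon_M$. They are also the two that fail Objective 4 in the worst case. The variants of Section 6 meet Objective 4, and they meet Objective 5 almost surely for each $f$.

2. Two properties together exclude traps: corrections of the least possible rank, and finitely many Lipschitz formulas for $\hat A$ near the saddle. The $LDL^T$ examples lack the first property, and the $LTL^T$ examples lack the second.

3. The $LDL^T$ traps require ties. If no pivoting or phase decision is tied at $A_*$, then Lemma 4 applies with $N=1$. For the same reason, GMW81 without pivoting satisfies Objective 5. Theorem 1 is stated for sufficiently small tolerances, and we have not computed the threshold.

4. By Theorem 5 with $\ell=e_1$, a regular saddle can trap the original $LTL^T$ algorithms only if the first column of $A_*^{-1}$ has a zero below the diagonal. The structure (11) forces such zeros, which is why those traps survive changes in $\phi$ and $\psi$.

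5. We have not analyzed rounding errors or critical points with singular Hessians. At a singular Hessian even the $LBL^T$ factors need not be piecewise Lipschitz, so the proof of Theorem 2 does not extend directly.
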